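\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vQ}{\hat{\mathbf{Q}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{real}

\title{\LARGE \bf
A Short Proof of the Exact Error Formula for Decentralized
Temporal Difference Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

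\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits the exact formula of Guo and Hu for the finite-time
mean-squared error of decentralized temporal difference (TD) learning. Their
derivation imports two coupled moment recursions from the theory of Markov jump
linear systems (MJLS) and vectorizes them. We prove the same formula, for every
learning rate and every initial distribution of the chain, by expanding one
Kronecker square and taking one expectation. No result from MJLS theory is
used. The stability criterion, the limiting error and the exponential rate then
take a few lines each. We also derive all the small learning rate estimates of
Guo and Hu from a single matrix limit, and show that these estimates require
the consensus matrix to be aperiodic.
\end{abstract}

\section{INTRODUCTION}

Temporal difference (TD) learning \cite{sutton1988} estimates the value of a
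policy from observed transitions, and is a basic component of reinforcement
learning. With linear function approximation, both its asymptotic convergence
\cite{tsitsiklis1997} and its finite-time error \cite{srikant2019} have been
studied in detail. In the decentralized version, agents with private rewards
combine local TD steps with averaging over a network \cite{mathkar2017}. Upper
bounds on its error under Markov sampling appear in \cite{sun2020,doan2021}.

Guo and Hu \cite[Theorem 1]{guo2022} computed this error exactly, extending
the single-agent analysis of Hu and Syed \cite{hu2019}. Both papers write the
algorithm as a Markov jump linear system (MJLS). They start from the recursions
of \cite[Proposition 3.35]{costa2005} for the first and second moments in each
mode, vectorize them into a linear time-invariant (LTI) system, and solve that
system. The consequences drawn in \cite{guo2022} rely on four further results:
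a comparison of first and second moment stability
\cite[Proposition 3.6]{costa2005}, an LTI convergence estimate
\cite[Proposition 3]{hu2019}, an eigenvalue perturbation theorem
\cite{moro1997}, and a Laurent expansion of a matrix inverse
\cite{avrachenkov2013}.

Here we give a self-contained treatment that invokes none of these five
results. The main observation is that the matrices in the formula already
satisfy the required identity on each sample path. That identity is the
expansion of a square, and averaging it proves the theorem.
Sections~\ref{sec:implications} and~\ref{sec:tuning} recover the other
conclusions of \cite{guo2022} and are not needed for the theorem itself.

The formula is due to Guo and Hu, and our tools also have a history. Moments
weighted by mode indicators are standard for MJLS \cite{costa2005} and for
Markov-switching autoregressions \cite{francq2001,bianchi2016}, and our block
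notation follows \cite{francq2001}. The closest precedent is the work of Kole
and van Dijk \cite{kole2023}, who combine the state with the mode indicator to
obtain a larger linear autoregression with non-Gaussian noise. We borrow this
lifting, but have no need to construct the larger model or its noise. The
underlying principle, that a transition operator which preserves polynomials
acts on moments by a matrix, is that of polynomial processes
\cite{cuchiero2012}. Our stability argument is the familiar comparison of
$L^1$ and $L^2$ growth rates (see \cite{ogura2014}), and the scaling in
Section~\ref{sec:tuning} is the simplest case of Lidskii's method
\cite{lidskii1966,moro1997}. Our contribution is the shorter route through
these ideas.

\section{PRELIMINARIES}

\subsection{Notation}
We write $e_1,\dots,e_n$ for the standard basis of $\R^n$, $\one_n$ for the
all-ones vector, and $\norm{\cdot}$ for the Euclidean norm and its operator
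norm. The Kronecker product satisfies $(A\otimes B)(C\otimes D)=AC\otimes BD$,
and column stacking satisfies $\vect(xx^\tp)=x\otimes x$. For a square matrix
$K$, the spectral radius is $\sigma(K)=\lim_k\norm{K^k}^{1/k}$, and $a(K)$ is
the largest real part of an eigenvalue.

\subsection{Multi-agent policy evaluation}
There are $M$ agents with fixed policies. Their common state $s^k$ is a Markov
chain on a finite set $\mathcal{S}$, with transition matrix $P$ and an
arbitrary initial distribution. Only agent $m$ sees the reward
$R_m(s^k,s^{k+1})$. The value of a state $s$ is the expected discounted sum of
the agents' average reward, with discount factor $\gamma\in[0,1)$. It is
approximated by $\phi(s)^\tp\theta$, where $\phi(s)\in\R^d$ is a given feature
vector. Communication is described by a nonnegative $M\times M$ matrix $W$,
whose positive entries mark the edges of the network.

\subsection{The decentralized TD(0) iteration}
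Let $z^k=(s^k,s^{k+1})$, and label the $n=|\mathcal{S}|^2$ pairs by
$1,\dots,n$. For $i=(s,s')$ put
\[
A_i=\phi(s)(\gamma\phi(s')-\phi(s))^\tp,\quad b_{m,i}=R_m(s,s')\phi(s).
\]
With learning rate $\alpha>0$, agent $m$ performs the update
\begin{equation}\label{eq:td}
\theta_m^{k+1}=\sum_{m'=1}^M W_{mm'}\theta_{m'}^k
+\alpha\,(A_{z^k}\theta_m^k+b_{m,z^k}).
\end{equation}
The chain $z^k$ moves from $(s,s')$ to $(s',s'')$ with probability
$P_{s's''}$. Call its transition matrix $P_z=(p_{ij})$, and let
$r_i=(p_{i1},\dots,p_{in})^\tp$. If $\cF_k$ is generated by the initial weights
and $z^0,\dots,z^k$, the Markov property reads
\begin{equation}\label{eq:markov}
\E[e_{z^{k+1}}\mid\cF_k]=r_{z^k}.
\end{equation}
The initial weights may be deterministic, or any square-integrable random
vectors for which \eqref{eq:markov} holds. All iterates are then square
integrable.

\subsection{Problem statement}
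We keep the two standing assumptions of \cite{guo2022}.

\begin{assumption}\label{ass:W}
Every row and every column of $W$ sums to one, and the graph of $W$ is
undirected and connected.
\end{assumption}

\begin{assumption}\label{ass:P}
The matrix $P$ is irreducible and aperiodic, and the matrix with rows
$\phi(s)^\tp$ has full column rank.
\end{assumption}

The $k$-step transition probability from $(s,s')$ to $(t,t')$ is
$(P^{k-1})_{s't}P_{tt'}$. Hence $(P_z^\tp)^k\to p^\infty\one_n^\tp$
geometrically, where $p^\infty$ is the stationary law of $z^k$. Set
\[
\bar A=\sum_i p_i^\infty A_i,\qquad
\bar b=\frac1M\sum_{m,i}p_i^\infty b_{m,i}.
\]
It is classical that $a(\bar A)<0$ \cite{tsitsiklis1997}.\footnote{For
$x\neq0$, let $f(s)=\phi(s)^\tp x$. For a stationary transition $(s,s')$,
Cauchy--Schwarz gives
$x^\tp\bar Ax=\gamma\E[f(s)f(s')]-\E f(s)^2\le(\gamma-1)\E f(s)^2<0$.}
The target weight is $\theta^*=-\bar A^{-1}\bar b$, and the quantity to be
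computed is
\[
\delta^k=\frac1M\sum_{m=1}^M\E\norm{\theta_m^k-\theta^*}^2 .
\]

\section{Main Analysis via a Pathwise Identity}

\subsection{The error recursion and its moments}
We first recall the objects that appear in the theorem. Stack the errors
$\theta_m^k-\theta^*$ into $\xi^k\in\R^{Md}$. Since $W\one_M=\one_M$,
subtracting $\theta^*$ from \eqref{eq:td} gives
\begin{equation}\label{eq:error}
\xi^{k+1}=H_{z^k}\xi^k+G_{z^k},
\end{equation}
where $H_i=W\otimes I_d+\alpha I_M\otimes A_i$, and $G_i$ stacks the $M$
vectors $\alpha(A_i\theta^*+b_{m,i})$. Put $p^k=\E[e_{z^k}]$ and
\[
q^k=\E[e_{z^k}\otimes\xi^k],\qquad
\vQ^k=\E[e_{z^k}\otimes\xi^k\otimes\xi^k].
\]
These are the moment vectors of \cite{guo2022}, since their $i$-th blocks are
$\E[\xi^k\one_{\{z^k=i\}}]$ and $\vect\E[\xi^k(\xi^k)^\tp\one_{\{z^k=i\}}]$.

For a family $F=(F_1,\dots,F_n)$ of matrices of equal size, let $\cP[F]$ be the
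block matrix with $(j,i)$-th block $p_{ij}F_i$. Its $i$-th block column is
$r_i\otimes F_i$, that is,
\begin{equation}\label{eq:column}
\cP[F](e_i\otimes v)=r_i\otimes F_iv .
\end{equation}
With products of families taken mode by mode, the coefficients in
\cite{guo2022} are\footnote{In the displays defining $u_q^k$ and $u_Q^k$ in
\cite{guo2022}, the blocks $p_i^kI$ must be read as the scalars $p_i^k$ for the
dimensions to match.}
\begin{gather*}
\cH_{11}=\cP[H],\qquad \cH_{22}=\cP[H\otimes H],\\
\cH_{21}=\cP[S],\qquad S_i=H_i\otimes G_i+G_i\otimes H_i,\\
u_q^k=\cP[G]\,p^k,\qquad u_Q^k=\cP[G\otimes G]\,p^k,\\
C_\delta=\tfrac1M\,\one_n^\tp\otimes\vect(I_{Md})^\tp .
\end{gather*}

\subsection{The exact formula and its proof}

\begin{theorem}[Guo and Hu]\label{thm:main}
For every $\alpha>0$ and $k\ge0$,
\[
\delta^k=C_\delta\cH_{22}^k\vQ^0
+\sum_{t=0}^{k-1}C_\delta\cH_{22}^{k-1-t}(\cH_{21}q^t+u_Q^t).
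\]
\end{theorem}

\begin{proof}
For any mode $i$ and vector $x$, the Kronecker square of $y=H_ix+G_i$ is
$(H_i\otimes H_i)(x\otimes x)+S_ix+G_i\otimes G_i$. By \eqref{eq:column},
\begin{align}
r_i\otimes y\otimes y={}&\cH_{22}(e_i\otimes x\otimes x)\nonumber\\
&+\cH_{21}(e_i\otimes x)+\cP[G\otimes G]\,e_i.\label{eq:path}
\end{align}
Put $(i,x)=(z^k,\xi^k)$ and take expectations. As $y=\xi^{k+1}$ is
$\cF_k$-measurable, \eqref{eq:markov} shows that the left side has mean
$\vQ^{k+1}$. Thus
\begin{equation}\label{eq:Q}
\vQ^{k+1}=\cH_{22}\vQ^k+\cH_{21}q^k+u_Q^k .
\end{equation}
Iterate \eqref{eq:Q} and multiply by $C_\delta$. This gives the formula,
because $C_\delta(e_i\otimes x\otimes x)=\norm{x}^2/M$ and hence
$C_\delta\vQ^k=\delta^k$.
\end{proof}

The inputs to the formula are explicit as well. We have $p^k=(P_z^\tp)^kp^0$,
and averaging $r_i\otimes y=\cH_{11}(e_i\otimes x)+\cP[G]e_i$ in the same way
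gives
\begin{equation}\label{eq:q}
q^{k+1}=\cH_{11}q^k+u_q^k,
\end{equation}
so that $q^k=\cH_{11}^kq^0+\sum_{t<k}\cH_{11}^{k-1-t}u_q^t$.

\begin{remark}\label{rem:general}
As in \cite{costa2005,hu2019}, the probabilistic input is the Markov property.
The saving is in what surrounds it. Identity \eqref{eq:path} involves a single
mode and is already written in the coordinates of the theorem. There is
therefore no sum over preceding modes, no matrix-valued recursion, and no
symmetrization or vectorization of such a recursion. The proof uses only
\eqref{eq:markov} and \eqref{eq:error}, so it is valid for arbitrary $H_i$,
$G_i$ and any finite Markov chain.
\end{remark}

\subsection{Consequences for algorithm performance}\label{sec:implications}

Equations \eqref{eq:Q} and \eqref{eq:q} form the LTI system
$w^{k+1}=\cH w^k+u^k$ of \cite{guo2022}, where
\[
w^k=\bmat{q^k\\ \vQ^k},\quad
\cH=\bmat{\cH_{11}&0\\ \cH_{21}&\cH_{22}},\quad
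u^k=\bmat{u_q^k\\ u_Q^k}.
\]

$\bullet$ \textbf{Stability}: We claim that $\sigma(\cH)<1$ if and only if
$\sigma(\cH_{22})<1$. By Remark~\ref{rem:general}, we may apply our formulas
with all $G_j=0$ and a deterministic start $(z^0,\xi^0)=(i,x)$. Jensen's
inequality $\norm{q^k}^2\le\E\norm{\xi^k}^2$ then reads
\[
\norm{\cH_{11}^k(e_i\otimes x)}^2\le MC_\delta\cH_{22}^k(e_i\otimes x\otimes x).
\]
Summing over $i$ and over standard basis vectors $x$ gives
$\norm{\cH_{11}^k}^2\le C\norm{\cH_{22}^k}$ with $C$ independent of $k$.
Taking $k$-th roots yields
\begin{equation}\label{eq:radii}
\sigma(\cH_{11})^2\le\sigma(\cH_{22}).
\end{equation}
The claim follows because $\cH$ is block triangular.

$\bullet$ \textbf{Limiting error and convergence rate}: Suppose
$\sigma(\cH_{22})<1$. Define $u^\infty$ by replacing $p^k$ with $p^\infty$, and
let $w^\infty=(I-\cH)^{-1}u^\infty$. Its two blocks are
\begin{align}
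q^\infty&=(I-\cH_{11})^{-1}u_q^\infty,\label{eq:qinf}\\
\vQ^\infty&=(I-\cH_{22})^{-1}(\cH_{21}q^\infty+u_Q^\infty).\label{eq:Qinf}
\end{align}
Let $\tilde\rho\in(0,1)$ satisfy $\norm{p^k-p^\infty}=O(\tilde\rho^k)$, and put
\[
\rho=\max\{\sigma(\cH_{11})+\varepsilon,\ \sigma(\cH_{22})+\varepsilon,\
\tilde\rho\},
\]
for any $\varepsilon>0$ small enough that $\rho<1$. We have
\[
w^k-w^\infty=\cH^k(w^0-w^\infty)+\sum_{j=0}^{k-1}\cH^j(u^{k-1-j}-u^\infty).
\]
Since $\norm{u^t-u^\infty}=O(\rho^t)$, the norm of the right side is at most a
constant times $\rho^k\sum_{j\ge0}\rho^{-j}\norm{\cH^j}$. The series converges
because $\rho>\sigma(\cH)$. Hence $w^k\to w^\infty$, and with
$\delta^\infty=C_\delta\vQ^\infty$ there is a constant $C_1$ such that
\[
|\delta^k-\delta^\infty|\le C_1\rho^k\qquad\text{for all }k\ge0.
\]

\section{Discussion of Small Learning Rates}\label{sec:tuning}

It remains to prove the following estimates from \cite{guo2022}, in which
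$\alpha\downarrow0$:
\begin{align}
\sigma(\cH_{11})&=1+a(\bar A)\alpha+o(\alpha),\label{eq:s1}\\
\sigma(\cH_{22})&=1+2a(\bar A)\alpha+o(\alpha),\label{eq:s2}\\
\delta^\infty&=O(\alpha).\nonumber
\end{align}
In this section only, we also assume that
\begin{equation}\label{eq:aperiodic}
W^k\to\tfrac1M\one_M\one_M^\tp .
\end{equation}
Under Assumption~\ref{ass:W}, this says that $W$ is aperiodic, which holds for
instance if some $W_{mm}>0$. The condition is not stated explicitly in
\cite{guo2022}, but Remark~\ref{rem:periodic} shows that \eqref{eq:s1} and
\eqref{eq:s2} are false whenever it fails.

\subsection{Spectral radii}
One rescaling controls both the eigenvalues and the inverse. We use Hurwitz's
theorem: if holomorphic functions converge locally uniformly on $\mathbb{C}$ to
$f\not\equiv0$, then each sufficiently small disc about a zero of $f$ of
multiplicity $m$ eventually contains exactly $m$ of their zeros.

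\begin{lemma}\label{lem:scale}
Let $K(\alpha)=K_0+\alpha K_1+O(\alpha^2)$, where $K_0^k\to XY$ and
$YX=I_\ell$ with $\ell\ge1$. Put $L=YK_1X$. Then, as $\alpha\downarrow0$,
\[
\sigma(K(\alpha))=1+a(L)\alpha+o(\alpha).
\]
If $L$ is invertible, there is a constant $C$ such that, for all small
$\alpha>0$ and all vectors $v$,
\begin{equation}\label{eq:inverse}
\norm{(I-K(\alpha))^{-1}v}\le C\big(\alpha^{-1}\norm{Yv}+\norm{v}\big).
\end{equation}
\end{lemma}

\begin{proof}
The limit satisfies $K_0XY=XYK_0=XY$, so $K_0X=X$ and $YK_0=Y$. Take as a basis
the columns of $X$ followed by a basis of $\ker Y$. In this basis
$K_0=\diag(I_\ell,T)$ with $\sigma(T)<1$, the upper left block of $K_1$ is $L$,
and the first $\ell$ coordinates of $v$ are $Yv$. Define
\[
N_\alpha(\mu)=D_\alpha\big((1+\alpha\mu)I-K(\alpha)\big),
\]
where $D_\alpha=\diag(\alpha^{-1}I_\ell,I)$. Locally uniformly in
$\mu\in\mathbb{C}$,
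\begin{equation}\label{eq:limit}
N_\alpha(\mu)\longrightarrow\bmat{\mu I_\ell-L&*\\0&I-T},
\end{equation}
where $*$ is a constant block.

Take determinants in \eqref{eq:limit}. By Hurwitz's theorem, $K(\alpha)$ has
$\ell$ eigenvalues $1+\alpha\lambda+o(\alpha)$, where $\lambda$ runs through
the eigenvalues of $L$ with multiplicity. Their moduli are
$1+\alpha\real(\lambda)+o(\alpha)$. By continuity of the spectrum, the other
eigenvalues tend to those of $T$. This proves the first claim.

If $L$ is invertible, so is the limit in \eqref{eq:limit} at $\mu=0$. Thus
$N_\alpha(0)^{-1}$ exists and stays bounded, and
$(I-K(\alpha))^{-1}=N_\alpha(0)^{-1}D_\alpha$ gives \eqref{eq:inverse}.
\end{proof}

Let $U=M^{-1/2}\one_M\otimes I_d$. Then $U^\tp U=I_d$ and
$U^\tp H_iU=I_d+\alpha A_i$, while $(W\otimes I_d)^k\to UU^\tp$ by
\eqref{eq:aperiodic}.

\noindent$\bullet$ \textbf{The matrix $\cH_{11}$}: Here
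$K_0=P_z^\tp\otimes W\otimes I_d$, so the lemma applies with
$X_1=p^\infty\otimes U$ and $Y_1=\one_n^\tp\otimes U^\tp$. Since
\[
Y_1\cH_{11}X_1=\sum_ip_i^\infty(I_d+\alpha A_i),
\]
we get $L=\bar A$, which proves \eqref{eq:s1}.

\noindent$\bullet$ \textbf{The matrix $\cH_{22}$}: Now
$K_0=P_z^\tp\otimes(W\otimes I_d)\otimes(W\otimes I_d)$, and we take
$X_2=X_1\otimes U$ and $Y_2=Y_1\otimes U^\tp$. Since
\[
Y_2\cH_{22}X_2=\sum_ip_i^\infty(I_d+\alpha A_i)\otimes(I_d+\alpha A_i),
\]
we get $L=\bar A\otimes I_d+I_d\otimes\bar A$. Its eigenvalues are the sums of
two eigenvalues of $\bar A$, so $a(L)=2a(\bar A)$. This proves \eqref{eq:s2}.
In particular, $\sigma(\cH_{22})<1$ for small $\alpha>0$.

\subsection{Size of the limiting error}

\begin{corollary}
If Assumptions~\ref{ass:W} and~\ref{ass:P} and condition \eqref{eq:aperiodic}
hold, then $q^\infty$, $\vQ^\infty$ and $\delta^\infty$ are all $O(\alpha)$.
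\end{corollary}

\begin{proof}
Both matrices $L$ above have $a(L)<0$, so \eqref{eq:inverse} applies to
$\cH_{11}$ and $\cH_{22}$. Since $G_i=O(\alpha)$, we have
$u_q^\infty=O(\alpha)$, $\cH_{21}=O(\alpha)$ and $u_Q^\infty=O(\alpha^2)$.
Moreover,
\[
Y_1u_q^\infty=\sum_ip_i^\infty U^\tp G_i
=\alpha\sqrt M\,(\bar A\theta^*+\bar b)=0 .
\]
Applying \eqref{eq:inverse} to \eqref{eq:qinf} gives $q^\infty=O(\alpha)$.
Hence $\cH_{21}q^\infty+u_Q^\infty=O(\alpha^2)$, and applying
\eqref{eq:inverse} to \eqref{eq:Qinf} gives $\vQ^\infty=O(\alpha)$. The bound
on $\delta^\infty=C_\delta\vQ^\infty$ follows.
\end{proof}

\begin{remark}\label{rem:periodic}
Suppose the two assumptions hold but \eqref{eq:aperiodic} fails, as when two
agents simply swap their estimates. A periodic connected undirected graph is
bipartite, so $Wv=-v$ for a vector $v$ with entries $\pm1$. Then
$H_i(v\otimes x)=-v\otimes(I_d-\alpha A_i)x$, and $\cH_{11}$ acts as
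$-\cP[I_d-\alpha A]$ on the invariant subspace $\R^n\otimes v\otimes\R^d$.
Apply Lemma~\ref{lem:scale} to $\cP[I_d-\alpha A]$, with
$X=p^\infty\otimes I_d$, $Y=\one_n^\tp\otimes I_d$ and $L=-\bar A$. As
$a(-\bar A)>0$, we find $\sigma(\cH_{11})>1$ for all small $\alpha>0$, and
$\sigma(\cH_{22})>1$ by \eqref{eq:radii}. So \eqref{eq:s1} and \eqref{eq:s2}
both fail. Theorem~\ref{thm:main} and Section~\ref{sec:implications} are
unaffected.
\end{remark}

\section{CONCLUSION}
The exact error formula of Guo and Hu follows by averaging and iterating the
algebraic identity \eqref{eq:path}. Jensen's inequality and a convergent series
then give the stability criterion, the limit and the rate. For aperiodic
consensus matrices, the single limit \eqref{eq:limit} gives the behavior at
small learning rates.

\end{document}
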